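\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short proof of stage-wise optimal fire allocation\\ in an NCW-type model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Vu, Ta, Bui and Hy studied a Lanchester model in which a Blue force faces a Red force whose attrition rate depends linearly on $n$ supply agents. Their theorem says that, during a stage of the battle, Blue keeps the most troops by firing only at the entity with the largest threatening rate. We prove it by differentiating Blue's equation once and applying Sturm's Wronskian argument. The proof takes a few lines, is the same for every $n$, and covers all piecewise constant competing allocations. If the target is the Red force itself, the allocation is optimal at all times. An example shows that the restriction to a stage cannot be removed in general.
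\end{abstract}

\section{Introduction}

The description of combat by differential equations goes back to Lanchester \cite{Lan} in 1916. The question of how a force should divide its fire was treated as a control problem by Taylor \cite{Tay} in 1974, and by Lin and MacKay \cite{LM} in 2014 for one force facing many.

In 2017, Kim, Moon and Shin \cite{Kim} considered a model of Network Centric Warfare (NCW) in which the enemy is supported by a network that can itself be attacked. In 2020, Nguyen, Vu, Ta, Bui and Hy \cite{Ngu} allowed any number $n$ of supply agents and attached a \emph{threatening rate} to each enemy entity. Their main result (Theorem 1 of \cite{Ngu} for $n=2$, Theorem 2 for general $n$) is that all fire should go to the entity with the largest rate. They credit the case $n=1$ to \cite{Kim}. As they explain after their first proof, the result concerns the first stage of the battle, and the rates are recomputed for each later stage.

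The proof in \cite{Ngu} integrates the system for a constant allocation and expresses the Blue force $B$ as the square root of a cubic in $\int B\,dt$. It then poses a two-objective problem for the coefficients of the cubic, scalarizes it, and solves it case by case. The later papers \cite{Ngu2,Vu} use the same method for related models, with theorems stated for constant allocations.

Here we differentiate instead of integrating. This gives $B''=qB$, where $q$ is the average of the current threatening rates, weighted by the allocation. The rates never increase, and the rate of an entity under concentrated fire stays constant until it is eliminated. The theorem follows at once, with no first integral, auxiliary optimization problem or ordering of the rates into cases. Both tools are classical. Passing to a second-order equation for one force is standard for Lanchester equations with variable coefficients (see Taylor and Brown \cite{TB}), and the comparison by a Wronskian is due to Sturm \cite{Stu}. Our contribution is to observe that they settle this problem. No outside result is used in the proof.

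Section 2 contains the model and the proof. Section 3 works through two examples, the second of which shows why the theorem has to be stated for a stage.

\section{Main Results}

\subsection{The Model}

The model is that of \cite{Ngu}, with the following notation.
\begin{itemize}
\item $B$, $R$, $A^1,\dots,A^n$ are the sizes of the Blue force, the Red force and the supply agents. Their initial values $B_0,R_0,A^1_0,\dots,A^n_0$ are positive. We call $R$ entity $0$ and $A^i$ entity $i$.
\item $r_R>0$ and $r_i>0$ are Blue's attrition rates against $R$ and $A^i$.
\item $\alpha_c^i\ge\alpha_d^i\ge0$ are the contributions of $A^i$ to Red's attrition rate when $A^i$ is intact and when it is eliminated.
\item $P=(p_0,\dots,p_n)$ is Blue's fire allocation. The $p_j$ are non-negative, piecewise constant functions of time with sum $1$. We take them right-continuous, with finitely many jumps in any bounded interval.
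\end{itemize}
Red's attrition rate is
\[
u=\sum_{i=1}^n\Big(\alpha_d^i+(\alpha_c^i-\alpha_d^i)\frac{A^i}{A^i_0}\Big),
\]
and the battle obeys
\begin{equation}\label{model}
B'=-uR,\qquad R'=-p_0r_RB,\qquad (A^i)'=-p_ir_iB\quad(i=1,\dots,n).
\end{equation}
A force that reaches zero stays at zero, and fire aimed at it is lost. Thus $B$, $R$, the $A^i$ and $u$ are continuous, non-negative and non-increasing.

\subsection{Optimal fire allocation of Blue force}

Define the threatening rates at time $t$ by
\begin{equation}\label{rates}
b_0(t)=r_R\,u(t),\qquad
b_i(t)=\frac{r_i(\alpha_c^i-\alpha_d^i)}{A^i_0}\,R(t)\quad(i=1,\dots,n),
\end{equation}
with $b_j(t)=0$ once entity $j$ is eliminated. At $t=0$ these are the rates of \cite{Ngu}. (The denominator $A^1_0$ in equation (16) there is a misprint for $A^i_0$.)

\begin{theorem}\label{main}
Consider any state of the battle at a time $s\ge0$ with $B(s),R(s)>0$. Let $k$ be a surviving entity whose rate $b=b_k(s)$ is largest, and let $P^*$ be the allocation with $p_k=1$. Let $B^*$ be the size of the Blue force when $P^*$ is used from time $s$ on. Let $T\in(s,\infty]$ be the end of this stage, that is, the first time at which entity $k$ or the Blue force is eliminated under $P^*$. Then every allocation $P$, started from the same state, gives
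\[
B(t)\le B^*(t)\qquad\text{for all finite }t\in[s,T].
\]
If $k=0$, the inequality holds for all $t\ge s$.
\end{theorem}

\begin{proof}
Fix $t\in(s,T)$. We may assume $B(t)>0$, so that $B$ and $B^*$ are positive on $[s,t]$. On this interval, except at finitely many points, \eqref{model} and \eqref{rates} give
\begin{equation}\label{second}
B''=-uR'-u'R=qB,\qquad\text{where } q=\sum_{j=0}^n p_jb_j .
\end{equation}
The rates are non-increasing, so $q\le b$. Under $P^*$, entity $k$ is the only one to lose troops, and its size does not appear in the formula for $b_k$. Hence $b_k$ stays equal to $b$, and $(B^*)''=bB^*$.

The Wronskian $W=(B^*)'B-B^*B'$ is continuous, since $B'=-uR$ is continuous for every allocation. It vanishes at $s$, where the two battles are in the same state, and
\[
W'=(b-q)BB^*\ge0 .
\]
Therefore $(B^*/B)'=W/B^2\ge0$. As $B^*/B=1$ at time $s$, we get $B^*(t)\ge B(t)$. A finite endpoint $T$ is covered by continuity. If $k=0$, then $B^*$ is constant after $T$ while $B$ is non-increasing, so the inequality persists.
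\end{proof}

Taking $s=0$ gives Theorems 1 and 2 of \cite{Ngu}. Taking for $s$ the start of a later stage gives their rule for that stage. The competitor $P$ may split its fire, switch targets and eliminate entities at any time.

One may also ask for an allocation that maximizes $B(t)$ at every time of the whole battle. If there is one, it must follow the same rule.

\begin{corollary}\label{whole}
Suppose that $P$ maximizes $B(t)$ for all $t\ge0$ simultaneously. Then at each time $s$ with $B(s),R(s)>0$, it fires only at entities whose rate $b_j(s)$ is largest.
\end{corollary}

\begin{proof}
Compare $P$ with the allocation that follows $P$ before time $s$ and $P^*$ from then on. The optimality of $P$ and Theorem \ref{main} give $B=B^*$ on $[s,T)$. By \eqref{second}, $q=b$ there except at isolated points. Since $q$ is right-continuous at $s$, we have $\sum_jp_j(s)b_j(s)=b$. So $p_j(s)=0$ whenever $b_j(s)<b$.
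\end{proof}

The proof of Theorem \ref{main} also applies to a more general system,
\[
B'=-L(x_0,\dots,x_m),\qquad x_j'=-p_jr_jB\quad(j=0,\dots,m),
\]
where $L$ is a polynomial with non-negative coefficients and degree at most one in each variable. Put $b_j=r_j\,\partial L/\partial x_j$ while $x_j>0$, and $b_j=0$ afterwards. Then \eqref{second} still holds in the form $B''=qB$, the rates are non-increasing, and the formula for $b_k$ does not involve $x_k$. So $B\le B^*$ throughout the stage, by the same lines. This includes the models of \cite{Ngu2} and \cite{Vu}.

\section{Numerical illustrations}

During a stage of concentrated fire we have $B''=bB$, so the quantity
\begin{equation}\label{inv}
bB^2-(B')^2=bB^2-(uR)^2
\end{equation}
is constant. This gives the size of the Blue force at the end of the stage exactly. In each stage below, \eqref{inv} also keeps $B$ bounded away from zero, so the target is eliminated in finite time.

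We use the data of the first two experiments of \cite{Ngu}:
\[
(B_0,R_0,A^1_0,A^2_0)=(160,120,30,20),\quad
(\alpha_d^1,\alpha_c^1)=(0.15,0.4),\quad
(\alpha_d^2,\alpha_c^2)=(0.1,0.3).
\]
Initially $u=0.7$ and $uR=84$.

\subsection{Experiment 1: The rule is optimal for the whole battle}

Let $(r_R,r_1,r_2)=(0.5,0.3,0.2)$. The initial rates are $(b_0,b_1,b_2)=(0.35,0.3,0.24)$, so $k=0$. By Theorem \ref{main}, firing only at $R$ maximizes $B(t)$ for every $t$. By \eqref{inv}, the battle ends with
\[
B^2=160^2-\frac{84^2}{0.35}=5440,\qquad B\approx73.8 .
\]

\subsection{Experiment 2: No allocation is optimal for the whole battle}

Let $(r_R,r_1,r_2)=(0.5,0.15,0.4)$. The initial rates are $(0.35,0.15,0.48)$, so the rule attacks $A^2$, which remains the unique entity of largest rate until it is eliminated. At that moment $uR=0.5\cdot120=60$, and
\[
B^2=160^2-\frac{84^2-60^2}{0.48}=18400 .
\]
(Thus $B\approx135.6$. The value $106.3$ reported in \cite{Ngu} does not agree with these data.) The rates are now $(0.25,0.15,0)$, so the rule turns to $R$, and the battle ends with
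\[
B^2=18400-\frac{60^2}{0.25}=4000,\qquad B\approx63.2 .
\]
Firing only at $R$ from the start again leaves $B^2=5440$, because that outcome does not depend on $r_1$ or $r_2$. So the rule, although optimal throughout the first stage, is beaten at large times. By Corollary \ref{whole}, no allocation maximizes $B(t)$ for all $t$ in this battle.

\section{Conclusion}

The theorem of \cite{Ngu} comes down to the inequality $B''\le bB$, which is an equality when Blue concentrates on an entity of largest threatening rate. That choice maximizes the Blue force at every instant of the stage, and at all later times if the target is the Red force. When the target is a supply agent, the stage-by-stage rule need not maximize the final number of survivors.

\begin{thebibliography}{9}

\bibitem{Lan}
Lanchester FW. Aircraft in Warfare: The Dawn of the Fourth Arm. Constable, London; 1916.

\bibitem{Tay}
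Taylor JG. Lanchester-type models of warfare and optimal control. Naval Research Logistics Quarterly. 1974;21:79--106.

\bibitem{LM}
Lin KY, MacKay NJ. The optimal policy for the one-against-many heterogeneous Lanchester model. Operations Research Letters. 2014;42:473--477.

\bibitem{Kim}
Kim D, Moon H, Shin H. Some properties of nonlinear Lanchester equations with an application in military. Journal of Statistical Computation and Simulation. 2017;87(13):2470--2479.

\bibitem{Ngu}
Nguyen NH, Vu MA, Ta AN, Bui DV, Hy MD. Optimizing fire allocation in a NCW-type model. arXiv:2008.05250; 2020.

\bibitem{Ngu2}
Nguyen HN, Vu MA, Hy DM, Ta NA, Do AT. Optimization in a non-linear Lanchester-type model involving supply units. arXiv:2010.04959; 2020.

\bibitem{Vu}
Vu MA, Nguyen NH, Nguyen HLT, Ta AN, Nguyen MH. Optimal fire allocation in a combat model of mixed NCW type. arXiv:2104.02983; 2021.

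\bibitem{TB}
Taylor JG, Brown GG. Canonical methods in the solution of variable-coefficient Lanchester-type equations of modern warfare. Operations Research. 1976;24(1):44--69.

\bibitem{Stu}
Sturm C. M\'emoire sur les \'equations diff\'erentielles lin\'eaires du second ordre. Journal de Math\'ematiques Pures et Appliqu\'ees. 1836;1:106--186.

\end{thebibliography}
\end{document}
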